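# Generic uniqueness of coupled canonical polyadic decompositions of many tensors close to the parameter count

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $R$-term coupled canonical polyadic decomposition (CPD) of $N$ tensors of sizes $I_n\times J_n\times K$ that share their third factor matrix, with all dimensions at least two. The uniqueness conditions of Sørensen and De Lathauwer can hold only if $R\le K+\max(I_n,J_n)$ for every $n$. Counting parameters gives a necessary bound $R\le R_{\max}$ that is often much larger. For generic factor matrices and $R\ge K$, we prove uniqueness whenever $R\le R_{\max}-840D\log^2R$, where $D=\max_n I_nJ_n$. For tensors of equal size we also bound the relative gap to $R_{\max}$ by $O((\log R)/K+(\log^2R)/N)$, uniformly in the other two dimensions. The parameter count is therefore asymptotically sharp when these two ratios tend to zero. The main theorem extends to tensors of arbitrary order, and to coupled block term decompositions in which the terms within each tensor have equal rank.

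**Key words.** coupled decompositions, canonical polyadic decomposition, block term decomposition, generic uniqueness, secant variety

**AMS subject classifications.** 15A23, 15A69, 14N07

## 1. Introduction

Data sets that have one mode in common arise in psychometrics, chemometrics, array processing, and multimodal imaging. The coupled canonical polyadic decomposition (CPD) describes them by tensors of sizes $I_n\times J_n\times K$ whose $R$-term decompositions share a factor matrix $\mathbf C\in\mathbb C^{K\times R}$. A basic question is how many terms can be identified thanks to the coupling.

Sørensen and De Lathauwer [14] founded the uniqueness theory of this model. Their Theorem 4.15 characterizes uniqueness when $\mathbf C$ has full column rank. Their Theorems 4.11 and 4.12 allow $R>K$. In every tensor, however, one of the other two factor matrices must have full column rank after at most $K$ columns are deleted. All these conditions, and the generic bound (4.16) of [14], thus require
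$$R\le K+\min_n\max(I_n,J_n). \tag{1.1}$$
This limit does not grow when tensors are added.

For a single tensor much more is now known, both deterministically [12] and generically [4, 5, 13]. But a tensor with a unique CPD has $R\le I_nJ_n$, so an argument that starts from one unique member of the collection cannot pass $\max_nI_nJ_n$. The generic theory of structured matrix factorizations in [8] assumes $R\le K$. The results in [6, 9, 10] concern other coupling patterns. We are not aware of a result for the model of [14] that approaches the parameter count when $R$ is substantially larger than $K$.

Put $D_n=I_nJ_n$, $d_n=I_n+J_n-1$, and $D=\max_nD_n$. Generic uniqueness is impossible beyond
$$R_{\max}=\min\left\{\min_n\frac{KD_n}{d_n},\ \frac{K\sum_nD_n}{K-1+\sum_nd_n}\right\}. \tag{1.2}$$
Our main result, Theorem 3.9, implies generic uniqueness for all $I_n,J_n,K\ge2$ and
$$K\le R\le(1-\varepsilon)R_{\max},\qquad \varepsilon=\frac{332\log R}{K}+\frac{600D\log^2R}{\sum_nD_n}. \tag{1.3}$$
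Table 1 compares the bounds. Our statements concern generic factors. Unlike the deterministic conditions in [14], they do not certify a given decomposition.

**Table 1.** *Bounds on $R$ for $N$ tensors of size $I\times I\times K$.*

| Result | Range |
|---|---|
| [14, Theorems 4.11, 4.12, 4.15] | applicable only if $R\le K+I$ |
| Generic uniqueness of one member | possible only if $R\le KI^2/(K+2I-2)$ |
| Corollary 3.10 | generically unique if $K\le R\le(1-\varepsilon)R_{\max}$ |
| Proposition 3.1 | generically not unique if $R>R_{\max}=NKI^2/(K-1+N(2I-1))$ |

The proof borrows three ideas: specialization to coordinate points from Catalisano, Geramita, and Gimigliano [7], splitting one mode from Abo, Ottaviani, and Peterson [1], and the passage from local to global uniqueness from Massarenti and Mella [13]. The main new step is Proposition 3.5. It shows that the constraints supplied by different tensors add up with only a logarithmic loss, however many tensors there are.

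Section 2 collects the tools. Section 3 gives a necessary condition, local conditions for the common factor matrix, overall uniqueness conditions, and the extension to arbitrary order. Section 4 treats block terms, and section 5 concludes.

**1.1. Notation.** Vectors and matrices are written in boldface. We use $\otimes$ for the tensor product, $\langle\cdot\rangle$ for linear span, and $|\Gamma|$ for the cardinality of a set. We put $[R]=\{1,\dots,R\}$ and $t_+=\max(t,0)$. Logarithms are natural. The k-rank $k(\mathbf C)$ is the largest $k$ such that any $k$ columns of $\mathbf C$ are independent [11]. A property is *generic* if it holds on a nonempty Zariski open set of parameters. It then holds with probability one for real or complex factors drawn from an absolutely continuous distribution.

## 2. Tangent spaces and generic uniqueness

The following is [13, Theorem 1.5], with its nondefectivity hypothesis expressed through Terracini's lemma.

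**Theorem 2.1.** *Let $X$ be an irreducible closed algebraic cone that spans a complex vector space. Assume that the Gauss map, which sends a smooth point of $\mathbb P(X)$ to its tangent space, is generically finite. If the tangent spaces of $X$ at $R+1$ generic points are linearly independent, then a sum of $R$ generic points of $X$ has no other representation as a sum of $R$ points of $X$, up to order.*

Such a sum has no shorter representation either, since a term could then be split in infinitely many ways.

We also need a standard consequence of the integrality of network flows.

**Lemma 2.2** (see [3]). *Every real matrix can be rounded to an integer matrix so that each entry, each row sum, each column sum, and the total sum is replaced by its floor or its ceiling.*

Finally, let $Z$ be a subspace of $U_1\oplus\dots\oplus U_j$. Its *layers* are
$$E_s=\{\mathbf z_s:\ \mathbf z\in Z,\ \mathbf z_{s+1}=\dots=\mathbf z_j=\mathbf 0\}\subseteq U_s .$$
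By rank-nullity, $\dim Z=\sum_s\dim E_s$. For subspaces $\Sigma_s\subseteq U_s$, the layers of $Z\cap\bigoplus_s\Sigma_s$ lie in $E_s\cap\Sigma_s$. Hence
$$\dim\Big(Z\cap\bigoplus_s\Sigma_s\Big)\le\sum_s\dim(E_s\cap\Sigma_s). \tag{2.1}$$

## 3. New results for coupled CPD

### 3.1. Definitions and notation

Let $I_n,J_n,K\ge2$ and consider
$$\mathcal X^{(n)}=\sum_{r=1}^R\mathbf a_r^{(n)}\otimes\mathbf b_r^{(n)}\otimes\mathbf c_r,\qquad n\in[N]. \tag{3.1}$$
We call (3.1) *unique* if every coupled decomposition of the same tensors with at most $R$ terms consists of the same $R$ coupled terms. In particular, the coupled rank is then $R$.

Let $V_n=\mathbb C^{I_n}\otimes\mathbb C^{J_n}$, and let $Y_n\subset V_n$ be the cone of matrices of rank at most one. Their dimensions are $D_n$ and $d_n$. We put $\theta_n=d_n/D_n<1$. The tangent space of $Y_n$ at $\mathbf a\otimes\mathbf b\ne\mathbf 0$ is
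$$T(\mathbf a\otimes\mathbf b)=\mathbb C^{I_n}\otimes\mathbf b+\mathbf a\otimes\mathbb C^{J_n}.$$

Put $V=\bigoplus_nV_n$. A coupled term has the form $\mathbf f\otimes\mathbf c$ with $\mathbf f=(\mathbf f^{(n)})_n\in\prod_nY_n$. These terms form an irreducible closed cone $X$ that spans $V\otimes\mathbb C^K$ and has dimension $\Delta=K-1+\sum_nd_n$. Its tangent space at a generic point is
$$\mathcal T=\Big(\bigoplus_nT(\mathbf f^{(n)})\Big)\otimes\mathbf c+\mathbf f\otimes\mathbb C^K. \tag{3.2}$$

Reducing modulo $V\otimes\mathbf c$ shows that $\{\mathbf v:\mathbf v\otimes\mathbb C^K\subseteq\mathcal T\}=\langle\mathbf f\rangle$. The nonzero image of $\mathcal T$ in $(V/\langle\mathbf f\rangle)\otimes\mathbb C^K$ then determines $\langle\mathbf c\rangle$. Thus the Gauss map of $X$ is generically injective, and Theorem 2.1 is available.

### 3.2. Necessary condition for generic uniqueness

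**Proposition 3.1.** *If $R>R_{\max}$, then a generic decomposition (3.1) is not unique.*

*Proof.* If $R\Delta>K\sum_nD_n$, the addition map $X^R\to V\otimes\mathbb C^K$ has an irreducible domain of larger dimension than its target. All its nonempty fibers are therefore infinite. If $Rd_n>KD_n$, fix $\mathbf C$ and the other tensors, and apply the same argument to the map $Y_n^R\to V_n\otimes\mathbb C^K$. ∎

### 3.3. Local uniqueness conditions for the common factor matrix

Let $\mathcal N\subseteq[N]$. A *configuration of type $(K,R)$* consists of nonzero vectors $\mathbf c_r\in\mathbb C^K$ and $\mathbf f_r^{(n)}\in Y_n$, for $r\in[R]$ and $n\in\mathcal N$. Define
$$S_n=\sum_{r=1}^RT(\mathbf f_r^{(n)})\otimes\mathbf c_r .$$
The configuration is *regular* if all these sums are direct.

We study two linear systems. The first describes the infinitesimal changes of $\mathbf C$ that every tensor can compensate:
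$$\sum_{r=1}^R\mathbf f_r^{(n)}\otimes\mathbf z_r\in S_n\quad(n\in\mathcal N),\qquad \mathbf z_r\in\mathbb C^K/\langle\mathbf c_r\rangle. \tag{3.3}$$
The second has $j$ unknown vectors and separate coefficients $\mathbf g_s^{(n)}\in Y_n$, which may be zero:
$$\sum_{s=1}^j\mathbf g_s^{(n)}\otimes\mathbf z_s\in S_n\quad(n\in\mathcal N),\qquad \mathbf z_s\in\mathbb C^K. \tag{3.4}$$

Suppose that a generic configuration is regular. We call $\mathcal N$ *$(K,R)$-rigid* if (3.3) generically has only the zero solution. We call it *$(K,R,j)$-free* if the same is true of (3.4).

Regular configurations form an open subset of an irreducible variety. On this subset, the dimension of either solution space is a constant minus the rank of a matrix that depends polynomially on the factor vectors. It therefore attains its minimum generically. We refer to this as *semicontinuity*. To bound the generic dimension, it suffices to exhibit one regular configuration and, for (3.4), one choice of coefficients.

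Define
$$x_n=x_n(K,R)=K-\lceil\theta_nR\rceil-\beta,\qquad\beta=2. \tag{3.5}$$
We keep the letter $\beta$ because the extensions will use larger integers. Let $\mathbf e_\alpha$ be the standard basis of $V_n$, indexed by the $D_n$ cells $\alpha$ of an $I_n\times J_n$ array.

**Lemma 3.2.** *Fix $n$. There are a map $\phi$ from $[R]$ onto a set of $\min(D_n,R)$ cells, and sets $\Gamma_\alpha\subseteq[R]$ with*
$$\phi^{-1}(\alpha)\subseteq\Gamma_\alpha,\qquad|\Gamma_\alpha|\le K-x_n,$$
*such that the choice $\mathbf f_r^{(n)}=\lambda_r\mathbf e_{\phi(r)}$, with any $\lambda_r\neq0$, gives*
$$S_n=\bigoplus_\alpha\mathbf e_\alpha\otimes\Sigma_\alpha,\qquad\Sigma_\alpha=\langle\mathbf c_r:r\in\Gamma_\alpha\rangle. \tag{3.6}$$
*If $R\ge K$, $k(\mathbf C)=K$, and $x_n\ge0$, this choice is regular.*

*Proof.* Apply Lemma 2.2 to the matrix with all entries $R/D_n$. Let the rounded entries be the sizes of the fibers of $\phi$. Let $\Gamma_\alpha$ consist of those $r$ for which $\phi(r)$ shares a row or a column with $\alpha$. Then
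$$|\Gamma_\alpha|\le\lceil R/I_n\rceil+\lceil R/J_n\rceil-\lfloor R/D_n\rfloor<\theta_nR+3,$$
so $|\Gamma_\alpha|\le\lceil\theta_nR\rceil+2$. The space $T(\mathbf f_r^{(n)})$ has the basis $\{\mathbf e_\alpha:r\in\Gamma_\alpha\}$, which gives (3.6). Under the last hypotheses each family $(\mathbf c_r)_{r\in\Gamma_\alpha}$ is independent. The sum defining $S_n$ is then direct. ∎

Our first rigidity condition loses a logarithmic factor in the number of tensors.

**Proposition 3.3.** *Let $R\ge K\ge2$, and let $x_n\ge0$ for all $n\in\mathcal N$. If*
$$\sum_{n\in\mathcal N}x_n\min(D_n,R)\ge KR\log(KR),$$
*then $\mathcal N$ is $(K,R)$-rigid.*

*Proof.* Fix $\mathbf C$ with $k(\mathbf C)=K$ and choose the tensors one at a time. Let $Z$ be the solution space of (3.3) for the tensors chosen so far, with layers $E_r\subseteq\mathbb C^K/\langle\mathbf c_r\rangle$.

For the next tensor $n$, take $\phi$ from Lemma 3.2 and mark one index in every nonempty fiber. Then relabel $[R]$ by a uniformly random permutation. The space $S_n$ in (3.6) does not depend on the $\lambda_r$. Keeping it fixed, generic nonzero $\lambda_r$ give a solution space of dimension at most that obtained with $\lambda_r=1$ for marked $r$ and $\lambda_r=0$ otherwise. For the latter values the new equations read
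$$\mathbf z_r\in\Sigma_{\phi(r)}/\langle\mathbf c_r\rangle\qquad\text{for every marked }r.$$

An index $r$ is marked with probability $\min(D_n,R)/R$. Condition on its being the marked index of a cell $\alpha$. Then $\Gamma_\alpha\setminus\{r\}$ is a uniform subset of $[R]\setminus\{r\}$ of a fixed size, which is at most $K-1-x_n$. We may generate it by first drawing a uniform set $B$ of $K-1$ indices and then drawing a uniform subset of $B$.

The vectors indexed by $B$ form a basis of $\mathbb C^K/\langle\mathbf c_r\rangle$. Choose a set $\Omega\subseteq B$ of $\dim E_r$ coordinates onto which $E_r$ projects injectively. Then
$$\dim\big(E_r\cap(\Sigma_\alpha/\langle\mathbf c_r\rangle)\big)\le|\Omega\cap\Gamma_\alpha|.$$
The conditional expectation of the right side is at most $(1-x_n/K)\dim E_r$.

By (2.1), some regular choice of tensor $n$ leaves a solution space of dimension at most
$$\Big(1-\frac{x_n\min(D_n,R)}{KR}\Big)\dim Z.$$
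The initial dimension is $R(K-1)<KR$. Since $1-t\le e^{-t}$, the final dimension is less than one. ∎

For (3.4) we can do much better. We will compare the dimension of its solution space, as a function of $j$, with a moving smooth profile. This is the usual barrier device for conservation laws. Write $\partial u(s)=u(s)-u(s-1)$.

**Lemma 3.4.** *Let $p$ be a positive integer, $w\ge144p$, $\mu\in[0,1]$, $y\in\mathbb R$, and $\Phi(t)=w\log(1+e^{t/w})$. Let $u:\mathbb Z\to\mathbb R$ be convex, with $0\le\partial u\le1$ and $u(j)\le\Phi(j-y)$ for all $j$. Then, for all $j$,*
$$u(j-p)+\sum_{s=j-p+1}^j(\partial u(s)-\mu)_+\le\Phi(j-y-p\mu). \tag{3.7}$$

*Proof.* If $\partial u(j)\le\mu$, the left side is $u(j-p)$. If $\partial u(j-p+1)\ge\mu$, it is $u(j)-p\mu$. In both cases (3.7) follows from $0<\Phi'<1$.

Otherwise $0<\mu<1$, and $q(s)=u(s)-\mu s$ attains its minimum over $\mathbb Z$ at some $j_0$ with $j-p<j_0<j$. Put
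$$Q(t)=\Phi(t-y)-\mu t,\qquad t_1=j-p\mu,\qquad\nu=\mu(1-\mu).$$
The sum in (3.7) equals $q(j)-q(j_0)$. So (3.7) is equivalent to
$$q(j-p)+q(j)-q(j_0)\le Q(t_1)+p\nu. \tag{3.8}$$

Let $t_*$ be the real minimizer of $Q$, and let $H=Q-Q(t_*)\ge0$. We claim that
$$|H'|\le\frac{H+p\nu}{8p}. \tag{3.9}$$
Write $\sigma=\Phi'(t-y)$ and $\delta=|\sigma-\mu|=|H'(t)|$. If $\delta\le\nu/8$, then (3.9) is immediate. If $\delta>\nu/8$, we use $\Phi''=\Phi'(1-\Phi')/w$ to obtain
$$H(t)=w\int_\mu^\sigma\frac{\tau-\mu}{\tau(1-\tau)}\,d\tau\ge\frac{w\delta^2}{2(\nu+\delta)}\ge\frac{w\delta}{18}\ge8p\delta.$$
This proves (3.9). Integrating the derivative of $\log(H+p\nu)$ and using $e^{1/2}<2$ gives
$$H(t)\le2H(t')+p\nu\qquad\text{whenever }|t-t'|\le4p. \tag{3.10}$$

Put $j_+=j_0+4(j-j_0)$ and $j_-=j_0+4(j-p-j_0)$. By convexity,
$$q(j-p)+q(j)-q(j_0)\le\tfrac12q(j_0)+\tfrac14q(j_-)+\tfrac14q(j_+).$$
Both $j_\pm$ lie within $4p$ of $t_1$. Since $q\le Q$ on $\mathbb Z$, (3.10) gives $q(j_\pm)\le Q(t_*)+2H(t_1)+p\nu$. It also gives $q(j_0)\le q(\lfloor t_*\rfloor)\le Q(t_*)+p\nu$. Together these yield (3.8). ∎

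**Proposition 3.5.** *Let $R\ge K$, and let $x_n\ge0$ for all $n\in\mathcal N$. If*
$$\sum_{n\in\mathcal N}\frac{D_nx_n}{K}\ge j+144D(1+\log K),$$
*then $\mathcal N$ is $(K,R,j)$-free.*

*Proof.* Number the elements of $\mathcal N$ as $1,\dots,M$. A generic configuration is regular by Lemma 3.2. Let $\zeta_n(i)$ be the generic dimension of the solution space of (3.4) for the first $n$ tensors and $i$ unknown vectors. Put $\zeta_n(i)=0$ for $i\le0$. Thus $\zeta_0(i)=Ki_+$.

*Step 1: convexity.* The increment $\partial\zeta_n(s)$ is the dimension of the $s$th layer, so it is an integer in $[0,K]$. Layer $s+1$ contains the last components of those solutions in $s+1$ unknowns that have $\mathbf z_s=\mathbf 0$. By symmetry between the unknowns, these components form a space of dimension $\partial\zeta_n(s)$. Hence $\zeta_n$ is convex on $\mathbb Z$.

*Step 2: position of the layers.* For generic parameters, every layer $E_s$ satisfies
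$$\dim\big(E_s+\langle\mathbf c_r:r\in\Gamma\rangle\big)=\min(K,\dim E_s+|\Gamma|)\qquad\text{for all }\Gamma\subseteq[R]. \tag{3.11}$$
Indeed, permuting the index $r$ simultaneously in $\mathbf c_r$ and in all $\mathbf f_r^{(m)}$ changes none of the spaces $S_m$. It therefore does not change $E_s$. So the generic value of the left side depends on $\Gamma$ only through $|\Gamma|$. The $\mathbf c_r$ span $\mathbb C^K$, so some $K-\dim E_s$ of them form a basis modulo $E_s$. Hence any $K-\dim E_s$ of them do, and (3.11) follows.

*Step 3: adding a tensor.* Fix $i$. Keep $\mathbf C$ and the data of the first $n-1$ tensors generic, and let $E_s$ be the layers of their solution space. Choose tensor $n$ as in Lemma 3.2. For $\max(0,i-D_n)<s\le i$, let the $\mathbf g_s^{(n)}=\mathbf e_{\alpha(s)}$ be distinct basis vectors. Let the other $\mathbf g_s^{(n)}$ vanish.

The new equations are $\mathbf z_s\in\Sigma_{\alpha(s)}$. We have $\dim\Sigma_\alpha=|\Gamma_\alpha|\le K-x_n$, so (3.11) gives
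$$\dim(E_s\cap\Sigma_{\alpha(s)})\le(\dim E_s-x_n)_+$$
for all these $s$ at once. By (2.1) and semicontinuity,
$$\zeta_n(i)\le\zeta_{n-1}(i-D_n)+\sum_{s=i-D_n+1}^i(\partial\zeta_{n-1}(s)-x_n)_+ .$$

*Step 4: comparison.* Take $w=144D$, and note that $\zeta_0\le K\Phi$. Apply Lemma 3.4 successively with $u=\zeta_{n-1}/K$, $p=D_n$, and $\mu=x_n/K$. With $y=\sum_nD_nx_n/K$, we obtain
$$\zeta_M(i)\le K\Phi(i-y)\le Kw\,e^{(i-y)/w}\qquad\text{for all }i.$$
The hypothesis now gives $\zeta_M(j+w)\le w$. If $\zeta_M(j)$ were positive, convexity and integrality would make every later increment at least one. We would get $\zeta_M(j+w)\ge w+1$. Hence $\zeta_M(j)=0$. ∎

Step 2 does not apply to (3.3), because there each unknown is attached to an index $r$. We remove most of these attachments by repeatedly splitting the common mode, in the manner of [1].

**Lemma 3.6.** *Let $\mathcal N'$ and $\mathcal N''$ be disjoint. Suppose that, for $i=1,2$, the set $\mathcal N'$ is $(K_i,R_i)$-rigid and the set $\mathcal N''$ is $(K_i,R_i,R_{3-i})$-free. Then $\mathcal N'\cup\mathcal N''$ is $(K_1+K_2,R_1+R_2)$-rigid.*

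*Proof.* Take $\mathbf C$ block diagonal, with generic blocks of sizes $K_i\times R_i$, and take all $\mathbf f_r^{(n)}$ generic. Then $S_n=S_{n,1}\oplus S_{n,2}$, where $S_{n,i}\subseteq V_n\otimes\mathbb C^{K_i}$ comes from the terms of block $i$. The configuration is regular, and (3.3) separates into two systems. The first is
$$\sum_{r\le R_1}\mathbf f_r^{(n)}\otimes\mathbf z_r+\sum_{r>R_1}\mathbf f_r^{(n)}\otimes\mathbf z_r\in S_{n,1}\qquad(n\in\mathcal N'\cup\mathcal N'').$$
Here $\mathbf z_r\in\mathbb C^{K_1}/\langle\mathbf c_r\rangle$ for $r\le R_1$, and $\mathbf z_r\in\mathbb C^{K_1}$ for $r>R_1$.

The coefficients in the second sum do not enter $S_{n,1}$. By semicontinuity we may test this system after setting them to zero for $n\in\mathcal N'$. Rigidity of $\mathcal N'$ then forces the first $R_1$ unknowns to vanish, and freeness of $\mathcal N''$ forces the others to vanish. So the first system generically has only the zero solution. The same argument applies to the second system. A last use of semicontinuity passes from block diagonal to generic $\mathbf C$. ∎

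**Proposition 3.7.** *Let $R\ge K\ge2$, $\gamma=\beta+4$, and $\xi_n=K-\theta_nR$. If $\xi_n>54\gamma\log R$ for all $n\in\mathcal N$ and*
$$\sum_{n\in\mathcal N}D_n(\xi_n-54\gamma\log R)\ge K(R+550D\log^2R), \tag{3.12}$$
*then $\mathcal N$ is $(K,R)$-rigid.*

*Proof.* The hypotheses give $R>324\log R$, so $\log R>5$. For $\mathcal M\subseteq\mathcal N$ define the weight $v(\mathcal M)=\sum_{n\in\mathcal M}D_n\xi_n/K$. Each index has weight in $(0,D]$. Let
$$\bar\xi=\frac{\sum_{n\in\mathcal N}D_n\xi_n}{\sum_{n\in\mathcal N}D_n}\le K.$$
Order $\mathcal N$ by decreasing $\xi_n$. Every initial segment $\mathcal M$ then satisfies
$$\sum_{n\in\mathcal M}D_n/K\le v(\mathcal M)/\bar\xi, \tag{3.13}$$
with equality for $\mathcal M=\mathcal N$. Choose the integer $\ell\ge0$ with $2^\ell\le\bar\xi/(4\gamma)<2^{\ell+1}$, and put $\varepsilon_t=\gamma2^t/\bar\xi$. Then $\ell\le\frac32\log R$ and $\varepsilon_\ell\le\frac14$.

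*Step 1: levels.* The only pair of level $0$ is $(K,R)$. A pair $(K',R')$ of level $t-1$ splits into the pairs $(\lfloor K'/2\rfloor,\lfloor R'/2\rfloor)$ and $(\lceil K'/2\rceil,\lceil R'/2\rceil)$ of level $t$. Every pair of level $t\le\ell$ satisfies
$$|K'-K/2^t|<1,\qquad|R'-R/2^t|<1,\qquad R'\ge K'\ge2.$$
Call $n$ *usable at level $t$* if $\xi_n\ge\gamma2^t$. For such $n$, (3.5) and $\xi_n\le K$ give
$$\frac{x_n(K',R')}{K'}\ge\frac{\xi_n-(\gamma-1)2^t}{K+2^t}\ge\frac{\xi_n-\gamma2^t}{K}\ge0.$$
Let $\mathcal M'\subseteq\mathcal M$ be initial segments. Indices that are not usable have $\xi_n-\gamma2^t<0$. Hence (3.13) implies
$$\sum_{\substack{n\in\mathcal M\setminus\mathcal M'\\ n\text{ usable at level }t}}\frac{D_nx_n(K',R')}{K'}\ge(1-\varepsilon_t)v(\mathcal M)-v(\mathcal M'). \tag{3.14}$$

*Step 2: allocation of the tensors.* Put $W=180D\log R$ and define
$$y_\ell=3(R/2^\ell+D)\log R,\qquad y_{t-1}=\frac{y_t+R/2^t+W}{1-\varepsilon_t}\quad(1\le t\le\ell).$$
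The product $\prod_{i=1}^t(1-\varepsilon_i)$ is at least $1-2\varepsilon_t$, so its reciprocal is at most $1+4\varepsilon_t\le2$. Unrolling the recursion gives
$$y_0\le R+\frac{4\gamma\ell R}{\bar\xi}+2\ell W+2y_\ell\le R+\frac{54\gamma R\log R}{\bar\xi}+550D\log^2R.$$
By (3.12) we have $R\le v(\mathcal N)$, and hence $R/\bar\xi\le\sum_{n\in\mathcal N}D_n/K$. A second use of (3.12) gives $y_0\le v(\mathcal N)$.

Let $\mathcal M_t$ be the shortest initial segment of weight at least $y_t$. Then $\mathcal M_\ell\subseteq\dots\subseteq\mathcal M_0$ and $y_t\le v(\mathcal M_t)\le y_t+D$.

*Step 3: induction.* We show, for $t=\ell,\dots,0$, that some subset of $\mathcal M_t$ is rigid for all pairs of level $t$.

For $t=\ell$, take the usable indices in $\mathcal M_\ell$. With $\mathcal M'=\emptyset$, the sum (3.14) is at least $\frac34y_\ell\ge\max(D,R')\log(K'R')$. Since $\min(D_n,R')\ge D_nR'/\max(D,R')$, Proposition 3.3 applies.

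To pass from $t$ to $t-1$, let $\mathcal N''$ consist of the indices in $\mathcal M_{t-1}\setminus\mathcal M_t$ that are usable at level $t$. The sum (3.14) is at least
$$R/2^t+W-D\ge R/2^t+1+144D(1+\log K).$$
By Proposition 3.5, $\mathcal N''$ is $(K',R',j)$-free for every pair of level $t$ and every $j\le R/2^t+1$. Lemma 3.6 completes the step.

Thus a subset of $\mathcal N$ is $(K,R)$-rigid. The remaining indices have $x_n(K,R)\ge0$, so adding them preserves generic regularity. It also cannot enlarge the solution space. ∎

### 3.4. Sufficient conditions for generic uniqueness

**Lemma 3.8.** *If $[N]$ is $(K,R+1)$-rigid, then (3.1) is generically unique.*

*Proof.* Consider a relation among the tangent spaces (3.2) at $R+1$ generic points,
$$\sum_r(\mathbf t_r\otimes\mathbf c_r+\mathbf f_r\otimes\mathbf z_r)=\mathbf 0,\qquad\mathbf t_r\in\bigoplus_nT(\mathbf f_r^{(n)}).$$
The classes of the $\mathbf z_r$ solve (3.3), so $\mathbf z_r=\kappa_r\mathbf c_r$ for some scalars $\kappa_r$. Regularity then gives $\mathbf t_r+\kappa_r\mathbf f_r=\mathbf 0$. Every summand therefore vanishes, and Theorem 2.1 applies. ∎

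We can now state the main result.

**Theorem 3.9.** *Consider (3.1) with $I_n,J_n\ge2$ and $R\ge K\ge2$. If*
$$(R+1)d_n\le(K-2)D_n\qquad\text{for all }n\in[N] \tag{3.15a}$$
*and*
$$\sum_{n=1}^N\big((K-330\log R)D_n-Rd_n\big)_+\ge K\big(R+600D\log^2R\big), \tag{3.15b}$$
*then, for generic factor matrices, the coupled rank is $R$ and the coupled CPD is unique.*

*Proof.* The constants in the statement are $2=\beta$ and $330=55\gamma$. Let $\mathcal N$ index the positive terms in (3.15b). This set is nonempty, so $R>330\log R$ and hence $R>1000$. It follows that $\log(R+1)\le1.001\log R$. Therefore
$$K-\theta_n(R+1)-54\gamma\log(R+1)\ge K-\theta_nR-55\gamma\log R$$
and
$$R+1+550D\log^2(R+1)\le R+600D\log^2R.$$
By Proposition 3.7, $\mathcal N$ is $(K,R+1)$-rigid. Condition (3.15a) says that $x_n(K,R+1)\ge0$ for every $n$. By Lemma 3.2, a generic configuration of all $N$ tensors is regular. Thus $[N]$ is $(K,R+1)$-rigid, and Lemma 3.8 applies. ∎

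For comparison, the necessary condition $R\le R_{\max}$ reads
$$Rd_n\le KD_n\quad\text{for all }n,\qquad\sum_n(KD_n-Rd_n)\ge(K-1)R.$$
The next corollary measures the distance between the two pairs of conditions.

**Corollary 3.10.** *Let $I_n,J_n\ge2$ and $R\ge K\ge2$. The decomposition (3.1) is generically unique if $R\le(1-\varepsilon)R_{\max}$, with $\varepsilon$ as in (1.3). In particular, it is generically unique if*
$$R\le R_{\max}-840D\log^2R.$$

*Proof.* We have $\theta_nR\le(1-\varepsilon)K\le K-3$, which gives (3.15a). Put $P=\sum_nD_n$ and $\varepsilon'=\varepsilon-2(\log R)/K$. Then
$$1-\varepsilon\le(1-\varepsilon')(1-1/K),\qquad(1-1/K)\Big(K+\sum_nd_n\Big)\le\Delta.$$
As $R_{\max}\le KP/\Delta$, we get $R(K+\sum_nd_n)\le(1-\varepsilon')KP$. This is (3.15b) without the positive parts, so it implies (3.15b).

For the last statement, note that $R_{\max}\le P$ and $R_{\max}\le K\sqrt D$. Since $\sqrt D\log R\ge2\log2$,
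$$\varepsilon R_{\max}\le332\sqrt D\log R+600D\log^2R\le840D\log^2R. \qquad ∎$$

As an example, take $N=K$ tensors of size $3\times3\times K$. The conditions of [14] stop at $R=K+3$ at the latest, and no member has a unique CPD with more than nine terms. Proposition 3.1 and Corollary 3.10 show that the largest generically unique rank is $\frac32K+O(\log^2K)$.

As a second example, take $N=K$ tensors of size $K\times K\times K$. Here (1.1) allows $2K$ terms, and a single tensor allows at most $K^3/(3K-2)$. The threshold for the coupled CPD is $(\frac12+o(1))K^2$.

The constants in Theorem 3.9 are large, and the theorem needs many tensors. The following result addresses moderate sizes in part (i) and a few large tensors in part (ii). The proof of (ii) adapts the stationarity argument of Ådlandsvik [2] and Blomenhofer and Casarotti [4] to a reducible module.

**Theorem 3.11.** *Let $I_n,J_n,K\ge2$. The decomposition (3.1) is generically unique under either of the following conditions:*

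(i) *$R\ge K$, condition (3.15a) holds, and*
$$\sum_nx_n(K,R+1)\min(D_n,R+1)\ge K(R+1)\log\big(K(R+1)\big);$$

(ii) *$R\le R_{\max}-\Delta$.*

*Proof.* Part (i) follows from Proposition 3.3 and Lemma 3.8.

For (ii), let $\mathcal T_0,\mathcal T_1,\dots$ be tangent spaces of $X$ at generic points, and put
$$\delta_h=\dim\big(\mathcal T_0\cap(\mathcal T_1+\dots+\mathcal T_h)\big).$$
This sequence is nondecreasing and bounded by $\Delta$. By Theorem 2.1 it suffices to show that $\delta_R=0$. If not, then $\delta_h=\delta_{h+1}>0$ for some $h<R+\Delta\le R_{\max}$.

For this $h$, the intersection does not change when one of $\mathcal T_1,\dots,\mathcal T_h$ is exchanged for another generic tangent space. Exchanging them one at a time shows that it equals $\mathcal T_0\cap U$, where $U$ is the space of vectors that lie in a generic sum of $h$ tangent spaces. By symmetry, the images of $\mathcal T_0,\dots,\mathcal T_h$ modulo $U$ are independent. Hence
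$$U=\sum_{i=1}^h(\mathcal T_i\cap U),\qquad\dim U\le h\delta_h.$$

The nonzero space $U$ is invariant under $GL_K\times\prod_n(GL_{I_n}\times GL_{J_n})$. The modules $V_n\otimes\mathbb C^K$ are irreducible and pairwise nonisomorphic. So $U=\bigoplus_{n\in\mathcal M}V_n\otimes\mathbb C^K$ for a nonempty set $\mathcal M$. If $\mathcal M=[N]$, then $\delta_h=\Delta$. Otherwise (3.2) gives $\delta_h=\sum_{n\in\mathcal M}d_n$. In both cases $h\ge\dim U/\delta_h\ge R_{\max}$, a contradiction. ∎

As an example, consider $145$ tensors of size $10\times10\times60$ and $R=249$. Then $x_n(60,250)=10$, and (i) holds because $145000>15000\log15000$. In this case (1.1) allows $70$ terms, a single tensor allows at most $76$, and $\lfloor R_{\max}\rfloor=309$.

### 3.5. Extension to tensors of arbitrary order

Let tensor $n$ have size $I_{1,n}\times\dots\times I_{M_n,n}\times K$, with $M_n\ge2$ and all dimensions at least two. Redefine
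$$D_n=\prod_mI_{m,n},\qquad d_n=1+\sum_m(I_{m,n}-1),\qquad\beta=\max_nd_n,$$
and keep $D=\max_nD_n$.

**Theorem 3.12.** *Let $R\ge K\ge2$. If*
$$\begin{cases}(R+1)d_n\le(K-\beta)D_n\quad\text{for all }n,\\[2pt] \sum_n\big((K-55(\beta+4)\log R)D_n-Rd_n\big)_+\ge K(R+600D\log^2R),\end{cases} \tag{3.16}$$
*then the $R$-term coupled CPD is generically unique.*

*Proof.* Let $V_n=\bigotimes_m\mathbb C^{I_{m,n}}$, and let $Y_n$ be its cone of tensors of rank at most one. The proof of Theorem 3.9 uses the matrix format only through Lemma 3.2, and its estimates hold for every integer $\beta\ge2$. It therefore suffices to verify that lemma.

Choose any $\phi$ whose fibers have sizes $\lfloor R/D_n\rfloor$ or $\lceil R/D_n\rceil$. The tangent space at $\mathbf e_\alpha$ is spanned by the $d_n$ basis vectors whose cells differ from $\alpha$ in at most one index. Let $\Gamma_\alpha$ be the preimage of these cells. Then $|\Gamma_\alpha|\le d_n\lceil R/D_n\rceil\le\theta_nR+\beta$. Formula (3.6) and regularity follow as before. ∎

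## 4. Coupled CPD with collinearity in the common factor

We turn to the coupled block term decomposition of [14, section 5], in the case where the block size depends only on the tensor:
$$\mathcal X^{(n)}=\sum_{r=1}^R\big(\mathbf A^{(r,n)}\mathbf B^{(r,n)T}\big)\otimes\mathbf c_r,\qquad\mathbf A^{(r,n)}\in\mathbb C^{I_n\times L_n},\quad\mathbf B^{(r,n)}\in\mathbb C^{J_n\times L_n}. \tag{4.1}$$
We assume $1\le L_n<\min(I_n,J_n)$. Uniqueness refers to the coupled terms, among all decompositions with at most $R$ terms whose matrices in tensor $n$ have rank at most $L_n$. Put
$$D_n=I_nJ_n,\qquad d_n=L_n(I_n+J_n-L_n),\qquad\beta=\max_n(L_n^2+2L_n-1),$$
and again $D=\max_nD_n$.

**Theorem 4.1.** *Let $R\ge K\ge2$. If (3.16) holds with these values, then (4.1) is generically unique.*

*Proof.* Let $Y_n$ be the irreducible cone of matrices of rank at most $L_n$, which has dimension $d_n$. In a configuration we now require $\mathbf f_r^{(n)}$ to have rank exactly $L_n$. The coefficients $\mathbf g_s^{(n)}$ still range over all of $Y_n$. Formula (3.2) and the argument for the Gauss map are unchanged.

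Take $\phi$ as in Lemma 3.2. If $\phi(r)=(i,j)$, let $\mathbf f_r^{(n)}$ be supported on rows $i,\dots,i+L_n-1$ and columns $j,\dots,j+L_n-1$, counted cyclically, with an invertible block there. Its tangent space consists of all matrices supported on the union of these rows and columns. In particular, it does not depend on the block.

Let $\Gamma_\alpha$ be the set of $r$ for which this union contains $\alpha$. Then (3.6) holds, and
$$|\Gamma_\alpha|\le L_n\lceil R/I_n\rceil+L_n\lceil R/J_n\rceil-L_n^2\lfloor R/D_n\rfloor<\theta_nR+\beta+1.$$
This is Lemma 3.2 with invertible blocks in place of the scalars $\lambda_r$.

In the proof of Proposition 3.3, keep $S_n$ fixed and specialize the blocks so that the coefficient of $\mathbf z_r$ becomes $\mathbf e_{\phi(r)}$ for marked $r$ and $\mathbf 0$ otherwise. This is allowed because invertible blocks are dense among all blocks. The remaining steps in the proof of Theorem 3.9 use only (3.6) and the fact that $Y_n$ contains $\mathbf 0$ and every $\mathbf e_\alpha$. They apply without change. ∎

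The proof of Proposition 3.1 also applies in the settings of Theorems 3.12 and 4.1. So (1.2), with the respective values of $D_n$ and $d_n$, remains a necessary bound there.

## 5. Conclusion

When many generic tensors share a factor matrix, the coupling identifies far more terms than the conditions of [14] can certify. For $R\ge K$ and bounded $I_n,J_n$, we have located the generic uniqueness threshold within $O(\log^2R)$ of the parameter count. For tensors of any common size, the relative gap tends to zero when $K/\log R$ and $N/\log^2R$ tend to infinity.

We have not determined the exact threshold. Our bounds also leave a substantial gap for a small number of tensors with $K$ comparable to $I_nJ_n$. Finally, the proofs give no algorithm for computing the decomposition in the new range.
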